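# The Adversary Graphs That Guarantee a Pure Equilibrium in the Power Allocation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axioms of the power allocation game of Li and Morse order each country's outcomes only partially. This paper asks when a pure strategy Nash equilibrium exists however the countries complete that order. We show that it need not exist, even with six countries. We then determine exactly which adversary graphs guarantee an equilibrium for all powers, all friend relations and all complete preferences that obey the axioms, with real-valued allocations. They are the graphs that avoid two kinds of configuration, called rings and fans. On these graphs the equilibrium can be chosen so that every country survives. On every other graph there are such preferences for which the game without friends has no pure equilibrium on an open set of power vectors.

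## I. Introduction

### A. Question

Can a system of rivalries settle down whatever the priorities of its members? In the power allocation game of Li and Morse [1], each country divides its power among itself, its friends and its adversaries. Three axioms say that a country puts its own survival first, wants its friends to survive, and wants its adversaries not to be safe. They do not say which adversary matters more, or whether containing one is worthwhile only when another is contained too. A country that cannot afford all its goals has to decide such matters, and an observer may not know how it decides them. An observer is much more likely to know who is hostile to whom.

We therefore ask: for which networks of adversaries do the axioms alone guarantee a pure strategy Nash equilibrium?

### B. Contributions

Theorem 1 answers this question in two parts.

1. If the adversary graph contains no *ring* and no *fan* (Section II-D), then for all powers, friend relations and complete preferences obeying the axioms, there is a pure equilibrium in which every country survives. This covers all forests, all claw-free graphs and all graphs on at most five countries.
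2. If it contains a ring or a fan, then for suitable preferences obeying the axioms, and no friends, there is no pure equilibrium on an open set of positive power vectors. The smallest example has six countries.

The existence theorem of [1] constructs, on any graph, an allocation in which no country is unsafe. Only the survival axiom forces a strict preference, so the axioms force no country to leave that allocation. Part 2 shows that the theorem does not extend to all complete preferences consistent with the axioms. The closest later result is that of Zhang, Li and Mei [2]. They obtain an equilibrium in which all countries survive on every graph, for integer allocations and one particular preference: after its own survival, a country counts the goals it achieves. Here the preferences are arbitrary, and the graphs are characterized. We know of no earlier nonexistence example or characterization for this game.

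Several tools come from elsewhere. Li and Morse [3] connected Hall's theorem with balanced equilibria. Lemma 1 is a standard property of weighted critical independent sets [5], [6], and we include its proof. Our auxiliary game is a threshold public goods game in the tradition of [7]. Its plans resemble the implementable outcomes that Aziz and Ganguly [8] study for approval utilities. Lemma 3 concerns four targets. A four-project existence result also appears in [9], but for the core with approval utilities, whereas ours is for Nash equilibrium with arbitrary monotone preferences.

## II. The Networked International Environment

Sections II-A to II-C follow the model of [1].

### A. Countries, Power and Relations

The countries are labelled by $\mathbf n=\{1,\dots,n\}$. Country $i$ has power $p_i\ge0$, a set of friends $\mathcal F_i$ and a set of adversaries $\mathcal A_i$. The sets $\{i\},\mathcal F_i,\mathcal A_i$ are disjoint, and both relations are symmetric.

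The *adversary graph* $\mathbb A$ has vertex set $\mathbf n$ and an edge for each pair of adversaries. A set is *independent* if no two of its members are adversaries. For $X\subseteq\mathbf n$, write $\mathcal A(X)=\bigcup_{i\in X}\mathcal A_i$ and $p(X)=\sum_{i\in X}p_i$. Other vectors are summed over sets in the same way.

### B. Strategies, Support and Threat

A strategy of $i$ is a nonnegative real vector $(u_{ij})_j$ that sums to $p_i$ and vanishes outside $\{i\}\cup\mathcal F_i\cup\mathcal A_i$. The entry $u_{ii}$ is its reserve. A strategy matrix $U=[u_{ij}]$ gives country $i$ the support and threat

$$\sigma_i(U)=u_{ii}+\sum_{j\in\mathcal F_i}u_{ji}+\sum_{j\in\mathcal A_i}u_{ij},\qquad \tau_i(U)=\sum_{j\in\mathcal A_i}u_{ji}.$$

The country is *safe*, *precarious* or *unsafe* according as $\sigma_i$ is greater than, equal to or less than $\tau_i$. It *survives* if it is not unsafe. When no power is given to friends, $\sigma_i=p_i$ for every $i$.

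### C. Axioms of Choice

The goals that $i$ achieves under $U$ form the set

$$W_i(U)=\{j\in\{i\}\cup\mathcal F_i: j\text{ survives}\}\ \cup\ \{j\in\mathcal A_i: j\text{ is not safe}\}.$$

The axioms of [1] can be written as follows.

- *Monotonicity* (Axioms 1 and 2). If $W_i(U)\subseteq W_i(V)$, then $i$ weakly prefers $V$ to $U$.
- *Survival* (Axiom 3). If $i$ survives under $V$ but not under $U$, then $i$ strictly prefers $V$ to $U$.

A preference is *admissible* if it is complete and transitive and satisfies these axioms. Equivalently, it is represented by a utility $f_i(W_i(U))$, where $f_i$ is nondecreasing under inclusion and is larger on every set containing $i$ than on any set not containing $i$.

### D. Rings and Fans

A *ring* in $\mathbb A$ consists of $3k$ distinct countries, where $k\ge2$. They are the *centers* $v_1,\dots,v_k$ and the *targets* $a_1,\dots,a_k,s_1,\dots,s_k$, and they satisfy three conditions:

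1. the targets form an independent set;
2. $v_i$ is an adversary of $a_i$, $a_{i+1}$ and $s_i$, where $a_{k+1}=a_1$;
3. for $i<k$, no center other than $v_i$ is an adversary of $s_i$.

A *fan* consists of two centers and an independent set of five targets, each of which is an adversary of both centers.

Edges not mentioned in these definitions, such as edges between centers, may be present or absent. The smallest ring is a four-cycle with a pendant vertex attached to each of two opposite corners.

## III. Power Allocation Game

### A. Equilibrium Concept

Given admissible preferences, an *equilibrium* is a strategy matrix at which no country can obtain a strictly preferred matrix by changing only its own row. All equilibria in this paper are pure.

### B. The Target Game

Our construction uses an auxiliary game. A *target game* has a finite set of attackers with budgets $b_i\ge0$ and a finite set $D$ of targets with costs $c_d\ge0$. Attacker $i$ has a *range* $N_i\subseteq D$. It also has a strict total order $\prec_i$ on the subsets of $N_i$, in which every set is better than its proper subsets.

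A *plan* for $S\subseteq D$ consists of payments $y_{id}\ge0$, zero unless $d\in S\cap N_i$, such that

$$y_i(S)\le b_i\ \text{ for every }i,\qquad \sum_i y_{id}=c_d\ \text{ for every }d\in S.$$

Under this plan, attacker $i$ can *reach* $T\subseteq N_i$ if

$$y_i(T\cap S)+c(T\setminus S)\le b_i. \tag{1}$$

The plan is *stable* if no attacker $i$ can reach a set $T\succ_i S\cap N_i$. In a stable plan, $S$ contains every target of cost zero that lies in some range. A family of ranges $(N_i)$ is *solvable* if every target game with those ranges has a stable plan.

Attacker $i$ *affords* $T$ if $c(T)\le b_i$. Its *favorite* $T_i$ is the best subset of $N_i$ that it affords. A family with one attacker is solvable, since that attacker can pay for its favorite.

### C. Equilibrium Existence: Algorithm

Given powers, relations and admissible preferences, construct a strategy matrix as follows.

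1. Choose an independent set $D$, possibly empty, that maximizes $p(D)-p(\mathcal A(D))$. Put $I=\mathcal A(D)$.
2. Let the countries outside $I$ attack so that every $j\notin D$ receives a threat of exactly $p_j$.
3. Form the target game with attackers $I$, targets $D$, budgets $b_i=p_i$, costs $c_d=p_d$ and ranges $N_i=\mathcal A_i\cap D$. Attacker $i$ orders the sets $T\subseteq N_i$ by
$$f_i(R_i\cup T),\qquad R_i=\{i\}\cup\mathcal F_i\cup(\mathcal A_i\setminus D).$$
Ties are broken in favor of larger sets, and then arbitrarily. Let the countries in $I$ attack according to a stable plan of this game.
4. Put all remaining power in reserve.

We will see that Step 2 is always possible, and that Step 3 can fail only if there is a ring or a fan whose targets all lie in $D$. This gives one direction of the main result.

**Theorem 1.** *For a graph $\mathbb A$, the following statements are equivalent.*

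1. *$\mathbb A$ contains no ring and no fan.*
2. *Every power allocation game with adversary graph $\mathbb A$, with any powers, friend relations and admissible preferences, has an equilibrium in which every country survives.*
3. *Every such game has an equilibrium.*

*If statement 1 fails, then there are admissible preferences and a nonempty open set of positive power vectors for which the game on $\mathbb A$ without friends has no equilibrium.*

### D. Equilibrium Existence: Proof

Lemmas 1 and 2 reduce the problem to finding the stable plan in Step 3. Lemmas 3 to 5 construct that plan.

We use the supply–demand theorem [10]. In a bipartite graph with nonnegative supplies on one side and demands on the other, the demands can be met exactly, within the supplies, if every set of demand vertices demands no more than the total supply of its neighbors.

**Lemma 1.** *Step 2 can always be carried out.*

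**Proof of Lemma 1.** Let $C=\mathbf n\setminus(D\cup I)$. We show that $D$ can supply the threats against $I$, and that $C$ can supply the threats against $C$.

Let $X\subseteq I$. The independent set $D\setminus\mathcal A(X)$ has all its adversaries in $I\setminus X$. The choice of $D$ therefore gives $p(X)\le p(D\cap\mathcal A(X))$.

Let $X\subseteq C$ and put $Y=X\setminus\mathcal A(X)$. No member of $Y$ has an adversary in $X\cup D$. So $D\cup Y$ is independent, and its adversaries outside $I$ lie in $(C\cap\mathcal A(X))\setminus X$. The choice of $D$ gives

$$p(Y)\le p\big((C\cap\mathcal A(X))\setminus X\big).$$

Adding $p(X\cap\mathcal A(X))$ to both sides yields $p(X)\le p(C\cap\mathcal A(X))$.

Now apply the supply–demand theorem from $D$ to $I$, and between two copies of $C$. $\square$

**Lemma 2.** *If the target game in Step 3 has a stable plan, then the algorithm returns an equilibrium $U$ in which every country survives.*

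**Proof of Lemma 2.** Let $y$ be the stable plan, for the set $S$. No power goes to friends, so $\sigma_j=p_j$ for all $j$. Also $\tau_j=0$ for $j\in D\setminus S$, and $\tau_j=p_j$ for all other $j$. Hence every country survives. A country outside $I$ has no adversary in $D$, so it achieves all its goals and cannot gain by deviating.

Let $i\in I$ deviate, producing $V$, and let $T$ be the set of members of $N_i$ that are not safe under $V$. Their supports have not changed. The other countries attack $d\in S\cap N_i$ with $c_d-y_{id}$ in total, and do not attack $N_i\setminus S$. So (1) holds, and stability gives $T\preccurlyeq_i S\cap N_i$. Therefore

$$f_i(W_i(V))\le f_i(R_i\cup T)\le f_i(R_i\cup(S\cap N_i))\le f_i(W_i(U)).\qquad\square$$

The next lemma is the main step. Its idea is to let attackers share the cost of a target, so that one who withdraws to pursue a new target loses an old one that it wanted to keep.

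**Lemma 3.** *If all attackers have the same range $D$ and $|D|\le4$, then there is a stable plan.*

**Proof of Lemma 3.** Let $B$ be the sum of the budgets, and call $S$ *feasible* if $c(S)\le B$. Under any plan, every reachable set is feasible.

To define a plan for a feasible $S$, it is enough to give *pledges*. These are lower bounds on the payments whose totals exceed no attacker's budget and no target's cost. Since every attacker may pay for every target, pledges can always be raised to a plan.

We use induction on the number of attackers plus targets. The case of at most one attacker is trivial. Three reductions are available.

- A target of cost zero is put in $S$ and deleted. The attackers then compare sets with that target added.
- A target that no attacker affords is left out of $S$ and deleted. No reachable set contains it.
- An attacker who can afford at most one of the targets, taken singly, pays for that target if there is one, and is deleted. The target is then treated as having cost zero. This attacker will reach only subsets of $S$.

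So we may assume that there are at least two attackers and that costs are positive. We may also assume that every attacker affords each of the two cheapest targets, and that an attacker $P$ with the largest budget affords each target.

*A greedy plan.* Say that $i$ ranks $e$ above $d$ if $D\setminus\{e\}\prec_i D\setminus\{d\}$. Let the attackers take turns, as in a serial dictatorship, with $P$ last. Each goes through the targets not yet taken, from its highest rank to its lowest. It takes, and pledges the full cost of, each one that fits its remaining budget. Let $Z$ be the set of targets taken.

Suppose that $Z$ lies in a feasible set $S$ that omits at most one target. We claim that any plan for $S$ honoring these pledges is stable. This is clear if $S=D$, so let $S=D\setminus\{d\}$. Each attacker $i$ passed over $d$, so the set $K_i$ that it had taken by then satisfies $c(K_i)+c_d>b_i$. A set that contains $d$ and that $i$ can reach must therefore omit some $e\in K_i$. Such a set is no better than $D\setminus\{e\}$, which is worse than $S$. A set not containing $d$ lies in $S$. This proves the claim.

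The first two attackers take at least two targets between them. Attacker $P$ takes at least one target unless none is left. Since $Z$ is feasible, the claim finishes the proof except in the following situation: $|D|=4$; there are exactly two attackers, $P$ and $Q$; each took exactly one target; and the pair $Z$ lies in no feasible triple.

Assume this situation. Name the targets $1,2,3,4$ so that $c_1\le c_2\le c_3\le c_4$, and abbreviate $\{1,2,3\}$ to $123$, and so on. We have $c_4\le b_P$ and $c_2\le b_Q\le b_P$.

*Case 1: some triple is feasible.* Then $123$ is feasible. We first show that

$$c_1+c_3+c_4>B,\qquad c_1+c_4>b_P. \tag{2}$$

If $134$ were feasible, then $124$ would be too, and every pair would lie in a feasible triple. This proves the first inequality. If $124$ is infeasible, the second follows from $c_2\le b_Q$. If $124$ is feasible, then $Z=34$. In that case $c_3\le b_Q$, and the second inequality follows from the first.

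Suppose that some attacker $i$ affords target $4$ and prefers each of $14$, $24$ and $34$ to $123$. Let $i$ pay for $4$. Among the sets $X\subseteq123$ that the other attacker affords, let it pay for the one that makes $S=X\cup\{4\}$ best for it. That attacker can reach nothing better, and $X$ is nonempty. By (2), a set that contains $4$ and that $i$ can reach lies in $S$. Any set not containing $4$ lies in $123$, and $123\prec_i S$. So the plan is stable.

If there is no such attacker, take $S=123$. For each $i$ that affords target $4$, choose $e_i\in S$ with $\{e_i,4\}\prec_i S$, and put $\rho_i=b_i-c_4$. Let $i$ pledge $\rho_i+\varepsilon$ to each of the two targets in $S\setminus\{e_i\}$. By (2), $\rho_i<c_1\le c_4$, and hence $2\rho_i<b_i$. If both attackers pledge, (2) also gives

$$\rho_P+\rho_Q=B-2c_4<c_1.$$

So the pledges are valid for small $\varepsilon>0$. A set that contains $4$ and that $i$ can reach lies in $\{e_i,4\}$. An attacker who does not afford $4$ reaches only subsets of $S$. So the plan is stable.

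*Case 2: no triple is feasible.* Suppose that some favorite $T_i$ is a pair, and let $i$ pay for it. The other attacker affords no target outside $T_i$, so this plan is stable. We may therefore assume that $T_P$ and $T_Q$ are singletons.

Call a set *acceptable* if each attacker likes it at least as much as its own favorite. If some pair containing target $1$ is acceptable, let $S$ be the best such pair for $P$. Otherwise let $S=T_P\cup T_Q$. In the latter case $S$ is a pair not containing $1$, because every superset of $S$ is acceptable. In both cases $S$ is a feasible, acceptable pair.

For $a\in S$ and an attacker $i$, consider the targets $t\notin S$ with $c_t\le b_i$ and $\{a,t\}\succ_i S$. If there are any, let $t_{ia}$ be a cheapest one, put $\rho_{ia}=b_i-c_{t_{ia}}$, and let $i$ pledge $\rho_{ia}+\varepsilon$ to $a$. The following inequalities hold whenever their terms are defined.

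(i) $\rho_{ia}<c_a$. Otherwise $i$ affords $\{a,t_{ia}\}$, which is better than $S$ and hence better than its favorite.

(ii) $\rho_{Pa}+\rho_{Qa}<c_a$. Otherwise $c_a+c_{t_{Pa}}+c_{t_{Qa}}\le B$. As no triple is feasible, $t_{Pa}$ and $t_{Qa}$ are the same target $t$. Moreover $1\in\{a,t\}$, since otherwise $\{1,a,t\}$ would be a feasible triple. Thus both attackers strictly prefer to $S$ a pair containing $1$. This contradicts the choice of $S$.

(iii) $\rho_{ia}+\rho_{ia'}<b_i$, where $S=\{a,a'\}$. Otherwise $c_{t_{ia}}+c_{t_{ia'}}\le b_i$. Then $c_1+c_{t_{ia}}\le b_i$, whichever member of $S$ is called $a$. If $1\in S$, taking $a=1$ contradicts (i). If $1\notin S$, take $\{a\}$ to be the other attacker's favorite. When $t_{ia}=1$, the pair $\{1,a\}$ is acceptable, contrary to the choice of $S$. When $t_{ia}\ne1$, the triple $\{1,t_{ia},a\}$ is feasible, which is also impossible.

By (i) to (iii), the pledges are valid for small $\varepsilon>0$. Raise them to a plan. Every reachable set is feasible, so it has at most two elements. A reachable set disjoint from $S$ is one that the attacker affords, so it is no better than $S$. Subsets of $S$ are no better either. Finally, the pledges make every pair $\{a,t\}\succ_i S$ with $a\in S$ and $t\notin S$ unreachable for $i$. So the plan is stable. $\square$

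**Lemma 4.** *(a) Two solvable families with disjoint sets of attackers, and with at most one target in common, have a solvable union. (b) A solvable family remains solvable when an attacker with a range of size at most two is added.*

**Proof of Lemma 4.** (a) Take a stable plan for each part. If there is no common target, or if neither plan includes it, combine the two plans. Otherwise, say the first plan includes the common target $d$. Replace the second plan by one that is stable when $c_d$ is set to zero, and then combine. In either case each attacker has the same outcome and the same reachable sets as in its own part.

(b) Let the new attacker $j$ pay for its favorite $T_j$. Take a stable plan for the others with the costs on $T_j$ set to zero, and combine the payments into a plan for a set $S$. The others cannot improve.

If $S\cap N_j=N_j$, then $j$ has its best outcome. If $S\cap N_j=T_j$, then $j$ reaches only sets that it affords. In the remaining case $T_j\subsetneq S\cap N_j\subsetneq N_j$, so $T_j$ is empty. Then $j$ affords no target in its range and reaches only subsets of $S$. $\square$

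**Lemma 5.** *Let $D$ be independent, and suppose that no ring or fan has all its targets in $D$. Then the ranges $N_i=\mathcal A_i\cap D$, for $i\in\mathcal A(D)$, form a solvable family.*

**Proof of Lemma 5.** By Lemma 4(b), it is enough to treat the attackers whose ranges have size at least three.

Suppose that two of them, $v_1$ and $v_2$, share two targets $a_1,a_2$. If their ranges differ, label them so that some $s_1$ lies in $N_{v_1}\setminus N_{v_2}$, and choose $s_2\in N_{v_2}\setminus\{a_1,a_2\}$. This is a ring. So their ranges are equal. Since there is no fan, this common range has at most four elements.

Group the attackers by range. Each group either has one member or satisfies the hypothesis of Lemma 3, so each group is solvable. Distinct ranges share at most one target.

Consider the bipartite incidence graph between the distinct ranges and the targets. Suppose that it has a cycle, and take a shortest one,

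$$a_1,\ N_{v_1},\ a_2,\ N_{v_2},\ \dots,\ a_k,\ N_{v_k},\ a_1.$$

Here $k\ge3$. Choose $s_i\in N_{v_i}\setminus\{a_i,a_{i+1}\}$ for each $i$. A shortest cycle has no chord, so $s_i$ is not on the cycle. If $s_i\in N_{v_j}$ for some $j\ne i$, then the path $N_{v_i},s_i,N_{v_j}$ and the shorter arc between its ends form a cycle of length at most $k+2<2k$. This is impossible. Hence the $s_i$ are distinct, and each is an adversary of only one of $v_1,\dots,v_k$. We have found a ring, which is a contradiction.

The incidence graph is therefore a forest. Root each component that contains a range, and take a range of greatest depth. It meets the union of the other ranges in at most one target. Lemma 4(a) and induction on the number of groups complete the proof. $\square$

### E. Equilibrium Nonexistence: Proof

Fix a ring or a fan in $\mathbb A$, and let there be no friends. Then $\sigma_i=p_i$, and a country's own strategy does not affect its own state.

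Let $H$ denote the set of targets that are not safe, so that $d\in H$ exactly when $\tau_d\ge p_d$. Let $\omega$ be the total power outside the configuration, and let $M$ be $\omega$ plus the power of the centers. Targets cannot attack one another, so

$$p(H)\le M. \tag{3}$$

Each center $v_i$ will receive a score $g_i\in\{0,1,2,3\}$ that is nondecreasing in $H\cap\mathcal A_{v_i}$. Its utility is $4+g_i$ if it survives and $g_i$ otherwise. This preference is admissible, and any deviation that raises $g_i$ is profitable. The other countries may have any admissible preferences. In the lists below, a score is the largest value whose condition holds, or $0$ if none does.

**Lemma 6.** *If $\mathbb A$ contains a ring, there are scores for which no equilibrium exists on a nonempty open set of positive power vectors.*

**Proof of Lemma 6.** Define the scores as follows.

- For $i<k$, $g_i$ is $2$ if $a_i,a_{i+1}\in H$, and $1$ if $s_i\in H$.
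- $g_k$ is $3$ if $s_k\in H$ and $H$ meets $\{a_1,a_k\}$, is $2$ if $a_1\in H$, and is $1$ if $s_k\in H$.

Require the powers to satisfy four conditions:

(a) every center has more power than every target;

(b) $p_{s_i}-\omega>p_{a_{i+1}}$ for $i<k$;

(c) $p_{v_k}>2p_{s_k}$;

(d) $s_k$ together with any $k$ other targets has power greater than $M$.

These strict inequalities hold when $\omega=0$ and

$$p_{v_i}=4k+4,\qquad p_{a_i}=4k+2,\qquad p_{s_i}=4k+3\ \ (i<k),\qquad p_{s_k}=2k+1.$$

They therefore hold on a nonempty open set of positive vectors.

Suppose that there is an equilibrium, and let $i<k$. By (a), $v_i$ can put $s_i$ in $H$ unaided, so $g_i\ge1$. If $a_i\in H$ and $a_{i+1}\notin H$, then $g_i=1$ and $s_i\in H$. No other center can attack $s_i$, so $v_i$ spends at least $p_{s_i}-\omega$ on it. By (b), moving that amount to $a_{i+1}$ raises $g_i$ to $2$. Hence $a_i\in H$ implies $a_{i+1}\in H$ for all $i<k$.

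If $a_k\notin H$, it follows that $a_1\notin H$ and $g_k\le1$. Then $v_k$ gains by spending everything on $a_1$.

So $a_k\in H$. For each $i<k$, the set $H$ contains $a_i$ or $s_i$, because $g_i\ge1$. By (d) and (3), $s_k\notin H$. If $a_1\notin H$, then $g_k=0$, and $v_k$ gains by spending everything on $s_k$. If $a_1\in H$, then $g_k=2$, and $v_k$ spends at most half its power on one of $a_1,a_k$. It can keep that attack and spend the rest on $s_k$, which raises $g_k$ to $3$ by (c). Every case contradicts equilibrium. $\square$

For $k=2$ this is the six-country example. Two countries of power $12$ have two common adversaries of power $10$. The first has a further adversary of power $11$, and the second has one of power $5$.

**Lemma 7.** *If $\mathbb A$ contains a fan, there are scores for which no equilibrium exists on a nonempty open set of positive power vectors.*

**Proof of Lemma 7.** Call the centers $v_1,v_2$ and the targets $a_1,a_2,r,s,t$. Define the scores as follows.

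- $g_1$ is $2$ if $a_1,a_2\in H$, and $1$ if $s\in H$.
- $g_2$ is $3$ if $t\in H$ and $H$ meets $\{a_1,a_2\}$, is $2$ if $a_1,r\in H$, and is $1$ if $a_1\in H$.

Require the powers to satisfy three conditions:

(a) $p_{v_1}>p_s>p_{a_2}$, $\ p_{v_2}>p_{a_1}$ and $p_{v_2}>2p_t$;

(b) each of $\{s,a_2\}$, $\{s,a_1,r\}$, $\{s,a_1,t\}$ and $\{a_1,a_2,t\}$ has power greater than $M$;

(c) $p_{a_1}+p_{a_2}+p_r<p_{v_1}+p_{v_2}$.

These strict inequalities hold when $\omega=0$ and

$$(p_{v_1},p_{v_2})=(17,11),\qquad (p_{a_1},p_{a_2},p_r,p_s,p_t)=(10,14,3,16,5).$$

They therefore hold on a nonempty open set of positive vectors.

Suppose that there is an equilibrium. By (a), $g_1\ge1$ and $g_2\ge1$.

If $a_1,a_2\in H$, then $t\notin H$ by (b) and (3), so $g_2\le2$. Country $v_2$ can keep the smaller of its attacks on $a_1$ and $a_2$ and spend the rest on $t$. This raises $g_2$ to $3$.

So $g_1=1$ and $s\in H$. By (b), $a_2\notin H$. Since $g_2\ge1$, we have $a_1\in H$. By (b) again, $r,t\notin H$, so $g_2=1$. Let $x$ be the amount that $v_2$ spends on $a_1$.

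If $x\le p_{v_2}-p_r$, then $v_2$ gains by keeping that attack and spending the rest on $r$. Otherwise, let $v_1$ spend $p_{a_2}$ on $a_2$ and the rest on $a_1$. By (c), the threat against $a_1$ is then at least

$$p_{v_1}-p_{a_2}+x>p_{v_1}+p_{v_2}-p_{a_2}-p_r>p_{a_1}.$$

This raises $g_1$ to $2$. Every case contradicts equilibrium. $\square$

**Proof of Theorem 1.** Lemmas 1, 2 and 5 show that statement 1 implies statement 2, which plainly implies statement 3. Lemmas 6 and 7 prove the final assertion, and so statement 3 implies statement 1. $\square$

### F. Consequences

**Corollary 1.** *The statements of Theorem 1 hold if $\mathbb A$ has no even cycle, or is claw-free, or has no independent set of size four, or has at most five vertices. For the complete bipartite graph $K_{l,m}$ with $2\le l\le m$, they hold exactly when $m\le4$.*

**Proof of Corollary 1.** Every ring and every fan has an even cycle, a vertex with three independent neighbors, an independent set of size four, and at least six vertices. In $K_{l,m}$, the targets of a ring would lie on one side and its centers on the other, which violates condition 3 for $s_1$. This graph contains a fan exactly when $m\ge5$. $\square$

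Thus two fully hostile blocs of four countries each, with no hostility inside a bloc, always have an equilibrium. A bloc of two facing a bloc of five may not.

In Lemmas 6 and 7 an unsafe country still cares about its adversaries, as the axioms allow and as in [2]. The utilities in [4] instead make an unsafe country indifferent to everything else. Giving each unsafe center utility $0$ in our examples, the same proofs show that every equilibrium leaves some center unsafe. So statements 1 and 2 remain equivalent when unsafe countries are required to be indifferent. We make no claim about statement 3 under that requirement.

## IV. Conclusion

An adversary graph guarantees a pure equilibrium for all powers, friend relations and admissible preferences exactly when it has no ring and no fan. Whenever it does, it also guarantees an equilibrium in which every country survives. Two questions remain open here. Our counterexamples have no friends, so we do not determine which particular alliances restore the guarantee on a graph with a ring or a fan. Also, Lemma 3 uses the divisibility of power, so the characterization for the integer allocations of [2] may differ.
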